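# Dropout Weighting Makes PAV-AdaBoost a Nearly Optimal Weak-to-Strong Learner, and Early Stopping Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** PAV-AdaBoost recalibrates each real-valued weak hypothesis by isotonic regression. We determine what this costs in test error under weak learning, and how to avoid the cost. Suppose there are $m$ examples, the level sets of the weak hypotheses have VC dimension $d$, and confidences are truncated at a level between 1 and $O(\ln m)$. All rates below are up to logarithmic factors.

If each recalibrated hypothesis can remove a fraction $\theta$ of the weighted exponential loss, then one change to the example weights gives test error $d/(\theta m)$ after any number of rounds $T\ge 4\theta^{-1}\ln m$. No learner has a better worst-case rate. The new weights are expected losses under dropout, and the proof rests on a new margin bound.

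For the unmodified algorithm and a weak learner of edge $\gamma$, which guarantees $\theta=\gamma^2/2$, the worst-case error after $T\ge4\gamma^{-2}\ln m$ rounds is $d\min\{\sqrt T,\gamma^{-2}\}/(\gamma^2m)$. Even the best stopping time loses a factor $1/\gamma$, for every learning rate in $(0,1]$. This lower bound uses an adversarial weak learner and requires $d\ge C\ln^2(1/\gamma)$ and $C(d\gamma^{-4}+\gamma^{-8})\le m\le \exp(c/\gamma^2)$.

**Keywords:** boosting, isotonic regression, confidence-rated predictions, dropout, margins, sample complexity

## 1. Introduction

The amount of data needed to boost binary weak hypotheses is now well understood. Let the hypotheses come from a class of VC dimension $d$ and have edge $\gamma$. The best possible test error from $m$ examples is then of order $d/(\gamma^2m)$ (Larsen & Ritzert, 2022). AdaBoost (Freund & Schapire, 1997) comes within one logarithmic factor of this, however long it is run (Høgsgaard, Larsen, & Ritzert, 2023; Høgsgaard, 2026).

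Weak learners often return a score, and thresholding it discards information. Schapire and Singer (1999) used this information by letting a weak hypothesis vote with variable confidence. Wilbur, Yeganova, and Kim (2005) showed that the Pool Adjacent Violators (PAV) algorithm (Ayer et al., 1955) finds the best confidences compatible with the order of the scores. Their algorithm, PAV-AdaBoost, trains very effectively, but they reported that it tends to over-train. They also proved that its hypothesis space can have infinite VC dimension. Their risk bound covers only binned scores and grows exponentially with the number of rounds.

This leaves open whether the training advantage of PAV can be turned into a testing advantage. Progress in a round is measured by the *gain* $\theta$, the fraction of the weighted loss removed. An edge $\gamma$ guarantees a gain of $\gamma^2/2$, but the gain can be of order $\gamma$. About $1/\theta$ rounds fit the sample, so one would hope for a test error near $d/(\theta m)$. This would match AdaBoost's guarantee in all cases and improve it quadratically in some. Standard margin theory gives only about $d/(\theta^2m)$, and counting rounds does not help because one PAV step has an unbounded number of parameters.

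We show that the rate $d/(\theta m)$ is attainable and optimal, up to logarithmic factors, when confidences are truncated and $d$ is the VC dimension of the level sets of the scores. The PAV step is kept unchanged. Each example is weighted by the loss it would have, on average, if every earlier vote were dropped with probability one half. We also show that some change is necessary. With an adversarial weak learner of edge $\gamma$, and in a suitable range of $d$ and $m$, the error of PAV-AdaBoost is about $d/(\gamma^3m)$ at its best stopping time. It then grows like $\sqrt T$ until it reaches about $d/(\gamma^4m)$.

Section 2 defines the two algorithms. Section 3 proves the margin bound and the guarantee for the modified algorithm, and gives two examples. Section 4 determines the worst-case error curve of the original algorithm, with the lower bound construction placed in an appendix. Section 5 discusses related work and limitations.

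## 2. PAV-AdaBoost and dropout

Let $P$ be a distribution on $X\times\{-1,1\}$. Let $S=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, be an independent sample with empirical distribution $P_S$. The test error of $f$ is $R(f)=P(\operatorname{sign}f(x)\ne y)$, where $\operatorname{sign}0=1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We make the usual measurability assumptions.

Weak hypotheses come from a class $\mathcal H$ of scores $h:X\to\mathbb R$. The *level sets* of $h$ are the sets $\{h\ge s\}$ and $\{h>s\}$ for $s\in[-\infty,\infty]$. We assume that the family $\mathcal G$ of all level sets of members of $\mathcal H$ has VC dimension at most $d$, where $d\geq1$.

Fix a truncation level $\lambda\ge1$. Wilbur et al. use $\lambda\approx\ln m$. A *vote* based on $h$ is a function $g=k\circ h$ with $k:\mathbb R\to[-\lambda,\lambda]$ non-decreasing. The level sets of a vote belong to $\mathcal G$. For a distribution $D$ on the sample put

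$$Z(g)=\sum_i D(i)e^{-y_ig(x_i)}.$$

Let $p$ be the weighted isotonic regression of $(1+y_i)/2$ on $h(x_i)$. The *PAV vote* uses $k=\frac12\ln\frac p{1-p}$, truncated to $[-\lambda,\lambda]$. It minimizes $Z$ among all votes based on $h$ (Wilbur et al., 2005, Corollary 1). We allow any non-decreasing extension of $k$ to unseen scores.

The *gain* of $h$ is $1-Z(g)$, where $g$ is its PAV vote. The *edge* of $h$ is the maximum of $\sum_iD(i)y_i(2\cdot\mathbf 1_G(x_i)-1)$ over its level sets $G$. If the edge is at least $\gamma$, the vote $\gamma(2\cdot\mathbf 1_G-1)$ has $Z\le\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2$. Hence

$$\text{edge}\ge\gamma\quad\Longrightarrow\quad\text{gain}\ge\gamma^2/2. \tag{1}$$

A weak learner maps $(S,D)$ to a member of $\mathcal H$. It *has gain $\theta$*, or *has edge $\gamma$*, if its output attains at least that value for almost every $S$ and every $D$.

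### 2.1. PAV-AdaBoost algorithm

Fix a learning rate $\nu\in(0,1]$. The original algorithm has $\nu=1$. Start with $D_1$ uniform, and for $t=1,\dots,T$:

(i) Obtain $h_t$ from the weak learner on $D_t$.

(ii) Compute its PAV vote $g_t$.

(iii) Set $D_{t+1}(i)\propto D_t(i)e^{-\nu y_ig_t(x_i)}$.

Output the sign of $f_T=\nu\sum_{t\le T}g_t$.

### 2.2. Dropout PAV-AdaBoost algorithm

Proceed as in 2.1 with $\nu=1$, but replace step (iii) by

$$D_{t+1}(i)\propto D_t(i)\,\frac{1+e^{-y_ig_t(x_i)}}2 . \tag{2}$$

If $b_1,b_2,\dots$ are independent fair bits, then $D_{t+1}(i)$ is proportional to $\mathbb E\exp(-y_i\sum_{s\le t}b_sg_s(x_i))$, which explains the name. The algorithm itself is deterministic and has no new parameter. The normalizer in (2) is $(1+Z(g_t))/2$, so the PAV vote is still the optimal step.

## 3. The generalizability of dropout PAV-AdaBoost

We begin with a form of the random sparsification method of Schapire et al. (1998). Let $\mathcal C_N$ be the family of sets

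$$\Big\{(x,y):a_0(y)+\sum_{j=1}^Na_j(y)\mathbf 1_{G_j}(x)\le0\Big\},\qquad G_j\in\mathcal G,\quad a_j(\pm1)\in\mathbb R .$$

**Lemma 1.** *With probability at least $1-\delta$ over $S$, the following holds for all sets $E,E'\subseteq X\times\{-1,1\}$. Suppose there are a random integer $N$ and a random set $A\in\mathcal C_N$ such that $\Pr(z\in A)\ge1/2$ for each $z\in E$, and $\Pr(z\in A)\le1/m$ for each $z\notin E'$. Then*

$$P(E)\le4P_S(E')+C\,\frac{(1+\mathbb EN)\,d\ln m+\ln(1/\delta)}m .$$

**Proof:** By Sauer's lemma, the sets $G_1,\dots,G_N$ can meet $2m$ given points in at most $(2m+1)^{dN}$ ways. For each label, membership is then decided by a half-space in $\mathbb R^N$. The growth function of $\mathcal C_N$ therefore satisfies $\Pi_N(2m)\le(2m+1)^{dN+2N+2}$.

The relative deviation inequality of Vapnik and Chervonenkis (see Anthony & Shawe-Taylor, 1993) states that, with probability at least $1-\delta'$, every $A\in\mathcal C_N$ satisfies

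$$P(A)-P_S(A)\le2\sqrt{P(A)\ln(4\Pi_N(2m)/\delta')/m}.$$

This implies $P(A)\le2P_S(A)+4\ln(4\Pi_N(2m)/\delta')/m$. Take $\delta'=2^{-N-1}\delta$, so that the inequality holds for all $N\ge0$ together, and average it over the random set $A$. The lemma follows because $P(E)\le2\,\mathbb EP(A)$ and $\mathbb EP_S(A)\le P_S(E')+1/m$. □

Define

$$\psi(z)=-\ln\frac{1+e^{-z}}2=\frac z2-\ln\cosh\frac z2 . \tag{3}$$

The *dropout margin* of the votes $g_1,\dots,g_T$ at $(x,y)$ is

$$M(x,y)=\frac1T\sum_{t=1}^T\psi(yg_t(x)).$$

It is half the average signed vote, less a penalty that is quadratic for small votes. Ordinary margin bounds depend on the inverse square of the margin. The next bound depends only on the inverse first power of the dropout margin.

**Theorem 1.** *With probability at least $1-\delta$, for all $T$, all votes $g_1,\dots,g_T$ and all $\kappa\in(0,1]$, the sum $f=\sum_tg_t$ satisfies*

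$$P(yf(x)\le0)\le4P_S(M<\kappa)+\frac Cm\left(\frac{d\,(\lambda+\ln(1/\kappa))\ln^2m}{\kappa}+\ln\frac1\delta\right). \tag{4}$$

**Proof:** For $0<s\le\lambda$ put

$$b_{t,s}(x)=\mathbf 1[g_t(x)\ge s]-\mathbf 1[g_t(x)\le-s],\qquad w(s)=\tfrac12\tanh\frac{\max\{s,\sqrt\kappa\}}2 .$$

Then $g_t=\int_0^\lambda b_{t,s}\,ds$ and $0<w<1/2$. Let $a=\ln(2m)/(\kappa T)$. Draw a Poisson process $\Xi$ on $\{1,\dots,T\}\times(0,\lambda]$ with intensity $a\,ds/w(s)$ for each $t$, and set

$$U(x,y)=\prod_{(t,s)\in\Xi}\big(1+w(s)\,y\,b_{t,s}(x)\big),\qquad A=\{U\le2\}.$$

Low thresholds are thus sampled often, but each has little influence.

A Poisson process with finite intensity measure $\mu$ satisfies $\mathbb E\prod\phi=\exp\int(\phi-1)\,d\mu$. It follows that

$$\mathbb EU=e^{ayf(x)} .$$

If $yf(x)\le0$, Markov's inequality gives $\Pr((x,y)\in A)\ge1/2$.

The same formula gives $\mathbb EU^{-1}=\exp(-a\sum_tI_t)$, where

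$$I_t=\int_0^\lambda\frac{y\,b_{t,s}(x)}{1+w(s)\,y\,b_{t,s}(x)}\,ds .$$

Write $z=yg_t(x)$. We have $1/(1+w)\ge1-2w$ and $1/(1-w)\le1+2w$, so for either sign of $z$,

$$I_t\ge z-\int_0^{|z|}2w(s)\,ds\ge z-\int_0^{|z|}\tanh\frac s2\,ds-\frac\kappa2=2\psi(z)-\frac\kappa2 .$$

If $M(x,y)\ge\kappa$, then $\sum_tI_t\ge\kappa T$, and therefore $\Pr((x,y)\in A)\le2\,\mathbb EU^{-1}\le1/m$.

Each point of $\Xi$ contributes to $\ln U$ the term

$$\ln(1+w(s)y)\,\mathbf 1[g_t\ge s]+\ln(1-w(s)y)\,\big(1-\mathbf 1[g_t>-s]\big).$$

Hence $A\in\mathcal C_N$ with $N=2|\Xi|$. Since $w(s)\ge c\min\{1,\max\{s,\sqrt\kappa\}\}$,

$$\mathbb EN=2aT\int_0^\lambda\frac{ds}{w(s)}\le\frac{C(\lambda+\ln(1/\kappa))\ln m}{\kappa}.$$

Apply Lemma 1 with $E=\{yf\le0\}$ and $E'=\{M<\kappa\}$. □

Theorem 1 makes no weak learning assumption. Under weak learning, the update (2) makes the dropout margin large on every training example.

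**Theorem 2.** *Suppose the weak learner has gain $\theta>0$. With probability at least $1-\delta$, for every $T\ge4\theta^{-1}\ln m$, dropout PAV-AdaBoost has zero training error and*

$$R(f_T)\le\frac Cm\left(\frac{d\,(\lambda+\ln(1/\theta))\ln^2m}{\theta}+\ln\frac1\delta\right). \tag{5}$$

*If the weak learner has edge $\gamma$, this holds with $\theta=\gamma^2/2$.*

**Proof:** Unwinding (2) gives

$$\frac1m\sum_ie^{-TM(x_i,y_i)}=\prod_{t=1}^T\frac{1+Z(g_t)}2\le e^{-\theta T/2},$$

where $Z(g_t)$ is computed under $D_t$. Thus $M(x_i,y_i)\ge\theta/2-(\ln m)/T\ge\theta/4$ for every $i$. By (3), $y_if_T(x_i)\ge2TM(x_i,y_i)>0$. Now use Theorem 1 with $\kappa=\theta/4$. □

Under an edge assumption, (5) matches the lower bound of Larsen and Ritzert (2022), apart from $\lambda$ and logarithms. The first example shows that it is also optimal in this sense under a gain assumption.

### 3.1. Example

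We follow the argument of Ehrenfeucht et al. (1989). Let $d\ge3$, $\theta\le1/4$ and $m\ge d/\theta$. Put $r=\lfloor(d-1)/2\rfloor$, and let $X$ have $n=\lfloor r/(2\theta)\rfloor\geq2$ points. Let $\mathcal H$ consist of the scores with values in $\{-1,0,1\}$ that are nonzero on at most $r$ points. Each level set contains at most $r$ points or omits at most $r$ points, so the VC dimension is at most $2r+1\le d$.

For any labeling, a weak learner can return the labels of the $r$ heaviest sampled points, or of all sampled points if there are fewer. Its gain is at least $(1-e^{-1})r/n\ge\theta$, and it reveals nothing beyond the sample.

Give $n-1$ points mass $1/m$ each, put the remaining mass on the last point, and choose the labels uniformly at random. Each of the $n-1$ points is unsampled with probability at least $1/4$. Hence every learning algorithm has, for some labeling, expected error at least $(n-1)/(8m)\ge cd/(\theta m)$.

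### 3.2. Example

Wilbur et al. obtained their best PAV-AdaBoost result on documents with scores measuring similarity to a single point. Consider the analogous scores $\pm\|x-a\|$, $a\in\mathbb R^p$, for which $d\le p+2$. Suppose the support is covered by $n$ balls, each containing only one label.

Under any weighting, some ball has weight at least $1/n$. Voting $\pm\lambda$ on that ball and 0 elsewhere gives gain at least $1/(2n)$. With a gain-maximizing weak learner, Theorem 2 therefore gives error of order $np/m$, up to $\lambda$ and logarithms, for all $T\ge8n\ln m$.

The edge can be as small as $2/n$, as it is for an even number $n$ of equally weighted points with alternating labels on a line. The edge-based guarantee for AdaBoost on the thresholded scores is then only of order $n^2p/m$.

## 4. The over-training of PAV-AdaBoost

Algorithm 2.1 controls the ordinary margin but not the penalty in (3). We first bound its error from above.

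**Theorem 3.** *Suppose the weak learner has gain $\theta>0$. With probability at least $1-\delta$, for every $T\ge2(\nu\theta)^{-1}\ln m$, PAV-AdaBoost satisfies*

$$R(f_T)\le\frac Cm\left(\frac{d\lambda\ln^2m}{\theta}\min\Big\{\sqrt T,\frac\lambda\theta\Big\}+\ln\frac1\delta\right). \tag{6}$$

**Proof:** By convexity, $Z(\nu g_t)\le1-\nu\theta$. Unwinding the weights gives

$$y_i\sum_tg_t(x_i)\ge\theta T-\frac{\ln m}\nu\ge\frac{\theta T}2\qquad\text{for all }i.$$

Put $\rho=\theta^2T/(48\ln m)$ and $\eta=\max\{\sqrt\rho,\rho/\lambda\}$, so that $\eta\min\{\eta,\lambda\}=\rho$. With $u_t$ independent and uniform on $[0,1)$, round each vote to $\tilde g_t=\eta\lfloor g_t/\eta+u_t\rfloor$. At any point this is unbiased and takes values in an interval of length $\eta$. Its variance is at most $\eta\min\{\eta,\lambda\}=\rho$.

Consider the probability that $\sum_t\tilde g_t(x)$ deviates from its mean by at least $\theta T/4$ in a given direction. If $\eta<\lambda$, Hoeffding's inequality bounds it by $\exp(-\theta^2T/(8\rho))$. If $\eta\ge\lambda$, then $\eta\theta\le\rho$, and Bernstein's inequality bounds it by $\exp(-\theta^2T/(48\rho))$. In both cases it is at most $1/m$.

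Each $\tilde g_t$ is a constant plus $\eta$ times the sum of the indicators of $\{g_t\ge s\}$ over $s\in\eta(\mathbb Z-u_t)\cap(-\lambda,\lambda]$. Thus $A=\{y\sum_t\tilde g_t\le\theta T/4\}$ belongs to $\mathcal C_N$, where

$$\mathbb EN=\frac{2\lambda T}\eta\le\frac{C\lambda\ln m}\theta\min\Big\{\sqrt T,\frac\lambda\theta\Big\}.$$

Apply Lemma 1 with $E=\{yf_T\le0\}$ and $E'=\{y\sum_tg_t<\theta T/2\}$. □

So unbinned PAV-AdaBoost does generalize under weak learning. The next theorem shows that the form of (6) cannot be improved, even under the stronger edge assumption.

**Theorem 4.** *Let $\lambda\ge1$, $\nu\in(0,1]$, $\gamma>0$ and $\ell=\lambda+\ln m$. Suppose that*

$$\ell\le c\gamma^{-2},\qquad d\ge C\ln^2(1/\gamma),\qquad m\ge C(d\gamma^{-4}+\gamma^{-8}). \tag{7}$$

*There are a noise-free distribution $P$, a class $\mathcal H$ whose level sets have VC dimension at most $d$, and a weak learner of edge $\gamma$ with the following property. With probability at least $0.9$, PAV-AdaBoost satisfies, for every $T\ge1$,*

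$$R(f_T)\ge\frac{c\,d}{\ell^4\gamma^2m}\,\min\Big\{\max\{\sqrt T,\gamma^{-1}\},\ \gamma^{-2}\Big\}. \tag{8}$$

The proof is in the appendix. With $\theta=\gamma^2/2$, the bounds (6) and (8) agree up to powers of $\ell$ wherever both apply.

Since (8) holds for all $T$ on one sample, it also applies to a stopping time chosen with knowledge of the test error. Every such choice has error at least $cd/(\ell^4\gamma^3m)$. On the same problem and with the same weak learner, Theorem 2 gives error at most $Cd\ell^3/(\gamma^2m)$ with probability $0.9$.

This failure of early stopping requires scores with many values. If the scores took a bounded number of values, the error set of $f_T$ would lie in $\mathcal C_{O(T)}$. Stopping at $T\approx\theta^{-1}\ln m$, with $\nu=1$, would then be nearly optimal by Lemma 1. A real-valued score, however, can carry different information about the sample at each of many levels. A threshold sees only one level, while PAV passes all of them into the vote.

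## 5. Discussion

Dropout was brought into boosting by Rashmi and Gilad-Bachrach (2015), who drop trees at random and rescale the ensemble. Algorithm 2.2 is a different procedure, and our results do not cover theirs. The closed form for the expected exponential loss under feature dropout appears in van der Maaten et al. (2013). The update (2) can also be read as the product rule of Cesa-Bianchi, Mansour, and Stoltz (2007) applied to $e^{-yg}-1$. Generalization bounds for dropout in other models are given by Wager et al. (2014) and Arora et al. (2021). That confidence-rated steps can train much faster than binary ones was shown by Aslam (2000) and Hatano and Warmuth (2003).

The closest predecessor of Theorem 1 that we know is due to Koltchinskii and Panchenko (2005). They sharpen margin bounds by using the variance of the voters at a point. Their base class must have polynomial covering numbers, which monotone transformations of even one score need not have. Splitting the votes into thresholds restores this property, but replaces squared confidences by absolute ones in the variance. The level-dependent sampling in Theorem 1 avoids both difficulties.

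The results have several limitations. The rates are sharp only up to powers of $\lambda$ and $\ln m$, and only Theorem 1 dispenses with weak learning. Theorem 4 does not address truncation levels below 1, and we do not claim that dropout weighting is the only repair. Finally, the weak learner in Theorem 4 is adversarial. We do not know whether one that maximizes the gain exactly can produce the same error curve, and we report no experiments.

## Appendix

Here we prove Theorem 4. As in Høgsgaard et al. (2023), the weak learner identifies unsampled points and accumulates errors on them. We also use opposite orderings of the same points, a device from the appendix of Wilbur et al. (2005). The main difficulty is that the weak learner supplies only an ordering, while PAV chooses the confidences. Lemma 2 shows how to dictate them.

By (7), $\gamma$ is smaller than any absolute constant we need. Let $L$ be the largest odd integer not exceeding $1/(10\gamma)$, and put

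$$\omega=\frac3{L^2},\qquad t_1=\Big\lceil\frac1{\nu\omega}\Big\rceil,\qquad T_*=\lfloor\gamma^{-4}\rfloor .$$

Then $300\gamma^2\le\omega\le363\gamma^2$. Write $F_t=\sum_{s\le t}g_s$. The *margin* of an example after $t$ rounds is $yF_t(x)$, and its *weight* is $e^{-\nu yF_t(x)}$.

The domain is the disjoint union of $I_+$, $I_-$ and $Q$. Here $I_\pm$ is a copy of $[0,1]$ with label $\pm1$, and $Q$ is a set of at most $m/4$ points with label $+1$. Each point of $Q$ has mass $1/m$. The remaining mass is divided equally between $I_+$ and $I_-$, and is uniform on each.

**Lemma 2.** *Let $\mathcal F$ be a family of subsets of $Q$ containing $\emptyset$ and $Q$. Suppose each sample is assigned target votes $g_t^*:Q\to(-1,1)\cup\{-\lambda,\lambda\}$, $t\ge1$, with partial sums $F_t^*$, such that:*

*(a) all level sets of $g_t^*$ belong to $\mathcal F$;*

*(b) $g_t^*$ takes only the values $\pm\lambda$ when $t>T_*$;*

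*(c) if $x\in Q$ is sampled and $g_t^*(x)\ne\lambda$, then $F_{t-1}^*(x)\ge3\omega t+6\ell/\nu$.*

*Then there is a weak learner of edge $\gamma$, using scores whose level sets have VC dimension at most $32+\log_2|\mathcal F|$, for which the following hold with probability at least $0.95$:*

$$|F_t-F_t^*|\le\omega t\ \text{ on }Q\text{ for all }t,\qquad R(f_t)\ge1/40\ \text{ for all }t<t_1 .$$

**Proof:** Put $K=L\lfloor m/(10L)\rfloor$, $J=\lfloor\lambda/\omega\rfloor$ and $V=10\lceil1/\omega\rceil$. By (7),

$$2\le J\le K,\qquad 2K+J<m/4,\qquad T_*V^2\le K/2,\qquad \lfloor K/2\rfloor\ge m/25 .$$

By uniform convergence over intervals, the following event has probability at least $0.95$. Each of $I_\pm$ contains at least $m/4$ sample points, all distinct, and every subinterval containing at least $m/25$ sample points has mass at least $1/40$. We work on this event.

In each of $I_\pm$, divide the sample points from left to right into $K$ *core* points, $K$ *reservoir* points, $J$ *anchors*, and the remaining *spare* points. Divide each core into $L$ equal consecutive groups, indexed by $\mathbb Z_L$.

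*The scores.* In each round we partition the domain into cells. The score of a point is the weighted fraction of positive examples in its cell. There are then no adjacent violators, so each cell receives half its weighted log-odds, truncated at $\pm\lambda$.

Three cells are called *top*, *bottom* and *idle*. To *park* a point is to put it in the top cell if it is positive, and in the bottom cell if it is negative. Round $t$ is arranged as follows.

1. Choose an arc of $(L+1)/2$ consecutive indices in $\mathbb Z_L$ with the greatest core weight. One cell holds the positive groups in the arc and the negative groups outside it. A second cell holds the rest of the core.
2. Park all spare points. If $t=1$, park all anchors. Otherwise park the positive and negative anchors of index $t\bmod J$, and leave the other anchors idle.
3. If $t\le T_*$, use the leftmost unused reservoir points to form *ladder cells* $u=V/10,\dots,9V/10$, in this order. Cell $u$ has $u$ positive and $V-u$ negative points. These points are spare in later rounds.
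4. Park the remaining unused reservoir points if $t\in\{t_1,t_1+J,t_1+2J,\dots\}$. Otherwise leave them idle.
5. Put $x\in Q$ in the top cell if $g_t^*(x)=\lambda$, and in the bottom cell if $g_t^*(x)=-\lambda$. Otherwise put it in the last ladder cell with $z_u\le g_t^*(x)$, where $z_u=\frac12\ln\frac u{V-u}$.

Each unsampled point of $I_\pm$ joins the cell of its nearest sample point in the same interval. Step 3 uses equally many points of each label, and at most $V^2$ of each per round. The right half of each reservoir is therefore never used.

*The votes.* We prove by induction that in every round parked points gain margin exactly $\lambda$, idle points receive vote 0, the two core cells receive opposite votes, and the vote on $Q$ is within $\omega$ of its target.

Suppose this holds for the first $t$ rounds. Corresponding positive and negative points of the core, the anchors and the unused reservoir then have equal weights. All unused reservoir points have the same weight. This gives the claims about the idle and core cells in round $t+1$.

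Since $\omega\le\lambda/J\le2\omega$, every anchor and every unused reservoir point satisfies

$$\omega t-1/\nu\le yF_t(x)\le2\omega t+2\lambda . \tag{9}$$

By (c), a sampled point of $Q$ outside the top cell in round $t+1$ has margin at least $2\omega t+6\ell/\nu$. There are at most $m$ such examples. Their total weight is therefore at most $e^{-3\ell}$ times the weight of any one point in (9).

The bottom cell contains a negative anchor. Its score is thus less than $1/10$, and its vote is exactly $-\lambda$. The top cell contains only positive points, so its vote is $\lambda$.

In ladder cell $u$, the points of $Q$ add less than half the weight of one reservoir point. Its score lies in $[u/V,(u+1)/V)$, and its untruncated vote lies in $[z_u,z_{u+1})$. The values $z_u$ run from $-\ln3$ to $\ln3$ in steps of at most $6/V\le\omega$. Truncation can only move a vote toward a target in $(-1,1)$. This completes the induction.

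For $t<t_1$ we have $F_t=0$ on the interval spanned by the right half of the negative reservoir. Hence $R(f_t)\ge1/40$.

*The edge.* Let $W_t$ be the core weight after $t$ rounds, so $W_0=2K$. In round $s$ the chosen arc carries a fraction $(1+r_s)/2$ of the core weight, where $r_s\ge1/L$ by averaging over arcs. The core votes are $\pm\alpha_s$, with $\alpha_s=\min\{\lambda,\operatorname{artanh}r_s\}$. By concavity of $x\mapsto x^\nu$ and the inequality $r_s\ge\tanh\alpha_s$,

$$W_s/W_{s-1}\le(\cosh\alpha_s-r_s\sinh\alpha_s)^\nu\le(\cosh\alpha_s)^{-\nu}.$$

Put $\Lambda=-\nu^{-1}\ln(W_t/W_0)$. The unweighted mean margin on the core is $\sum_{s\le t}\alpha_s/L$. The last display and Jensen's inequality give

$$\sum_{s\le t}\ln\cosh\alpha_s\le\Lambda\le\sum_{s\le t}\alpha_s/L .$$

Since $\ln\cosh\alpha\ge\min\{\alpha^2,\alpha\}/3$ and $L\ge6$, we have $\alpha/L\le\frac12\ln\cosh\alpha+\omega/2$ for all $\alpha\ge0$. Therefore $\Lambda\le\Lambda/2+\omega t/2$, which means $W_t\ge2Ke^{-\nu\omega t}$.

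By (9), the idle and ladder cells of round $t+1$ have total weight at most $(4K+1)e^{1-\nu\omega t}\le6W_t$. Threshold the score at $1/2$. Each cell contributes to the unnormalized edge the absolute difference between its positive and negative weights. For the top, bottom and core cells, this is at least $1/L$ of their weight. The edge is thus at least $1/(7L)\ge\gamma$.

*The class.* A level set of our score is a union of cells that contains a final segment of the ladder. It meets each of $I_\pm$ in at most eight intervals: two in the core, three in the reservoir, two among the anchors and one among the original spare points. On $Q$ the score is a non-decreasing function of $g_t^*$.

Let $\mathcal H$ consist of all scores whose level sets meet each of $I_\pm$ in at most eight intervals and meet $Q$ in a member of $\mathcal F$. This class does not depend on the sample, and it satisfies the stated VC bound.

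It remains to define the weak learner as a function of $(S,D)$. After $t\ge1$ rounds, the margin of an original spare point exceeds the mean margin of the anchors by $\lambda(t-1)(1-1/J)$. This difference is determined by $D_{t+1}$, and $D_2$ is not uniform. So the distributions $D_t$ are distinct, and the weak learner can return the score of round $t$ on $D_t$. On every other input, including samples outside our event, it returns the label function. That function belongs to $\mathcal H$ and has edge 1. □

**Lemma 3.** *Let $q$ be a power of two and $v\in\{-1,1\}^q$. There is an infinite sequence $r_1,r_2,\dots$ of signed rows of the $q\times q$ Hadamard matrix such that, for all $n\ge0$ and all coordinates $x$,*

$$v(x)\sum_{j=1}^nr_j(x)\ge\frac n{2\sqrt q}-\sqrt q\ln(2q).$$

**Proof:** Expand $v$ in the rows, with coefficient vector $a$. Then $\|a\|_2=1$, so $\|a\|_1\le\sqrt q$. Draw the $r_j$ independently, taking row $i$, with the sign of $a_i$, with probability $|a_i|/\|a\|_1$.

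The variable $\xi_j=v(x)r_j(x)\in\{-1,1\}$ has mean $1/\|a\|_1\ge\mu$, where $\mu=q^{-1/2}$. By Hoeffding's lemma, $\exp(-\mu\sum_{j\le n}(\xi_j-\mu/2))$ is a nonnegative supermartingale starting at 1. It ever reaches $2q$ with probability at most $1/(2q)$. A union bound over the $q$ coordinates proves the lemma. □

**Proof of Theorem 4:** Put $\beta=200\ell\omega$, which by (7) is smaller than any absolute constant we need. Put $d'=\lfloor c\,d/\ln^2(1/\gamma)\rfloor\ge1$, and let $\bar q$ be the largest power of two not exceeding $(10\beta)^{-2}$.

The set $Q$ is a disjoint union of *components*. A component has levels $b=0,\dots,B-1$, each consisting of $d'$ blocks of $q$ points, and it has an amplitude $\eta$.

- For each $q=1,2,4,\dots,\bar q$ there is a *graded* component with $B=\lfloor1/(10\beta\sqrt q)\rfloor$ and $\eta=1/(5B)$.
- There is one *final* component with $q=\bar q$, $B=1$ and $\eta=\lambda$.

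A graded component has between $d'\sqrt q/(20\beta)$ and $d'\sqrt q/(10\beta)$ points. Hence $|Q|\le5d'(10\beta)^{-2}\le m/4$.

Each point of $Q$ is unsampled with probability at least $1/3$, and these events are pairwise negatively correlated. By Chebyshev's inequality, a component of $n$ points has fewer than $n/6$ unsampled points with probability at most $9/n$. These probabilities sum to at most $C\beta\le0.05$. We may therefore assume that at least one sixth of every component is unsampled.

*The targets.* For each component define

$$\sigma=\frac\eta{2\sqrt q},\qquad\Delta=1+2\sigma q\ln(2q),\qquad\tau=\Big\lceil\frac{2(\Delta+7\ell/\nu)}\lambda\Big\rceil .$$

Then $\beta\le\sigma\le\lambda/2$. In each block apply Lemma 3, with $v=1$ on sampled points and $v=-1$ on unsampled points. Set $g_t^*=\lambda$ for $t\le\tau$. On graded components also set $g_t^*=\lambda$ for $t>T_*$. In the other rounds, for $x$ on level $b$, set

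$$g_t^*(x)=(-1)^t\frac b{2B}+\eta\,r_{t-\tau}(x), \tag{10}$$

using the sequence belonging to the block of $x$. Condition (b) of Lemma 2 holds.

The first term of (10) separates the levels of a graded component, because $1/(2B)>2\eta$. A threshold therefore splits at most one level in each component. The level set is determined there by the direction of the ordering, the split level, and one of at most $2q+2$ subsets in each of its $d'$ blocks. This gives at most $2B(2q+2)^{d'}$ possibilities, from a list that does not depend on the sample.

There are $O(\ln(1/\gamma))$ components, so (a) holds with $\log_2|\mathcal F|\le Cd'\ln^2(1/\gamma)$. By the choice of $d'$, the VC dimension in Lemma 2 is at most $d$.

The first term of (10) cancels over consecutive rounds. For $t\ge\tau$, with $t\le T_*$ on graded components, Lemma 3 gives

$$v(x)\big(F_t^*(x)-\lambda\tau\big)\ge\sigma(t-\tau)-\Delta . \tag{11}$$

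If $x$ is sampled and (10) is used in round $t$, then

$$F_{t-1}^*(x)\ge\frac{\lambda\tau}2+\frac{7\ell}\nu+\beta(t-1-\tau)\ge3\omega t+\frac{6\ell}\nu .$$

This is condition (c), so Lemma 2 applies.

*The errors.* Suppose $T\ge\max\{t_1,40q\ln(2q)\}$, and also $T\le T_*$ if the component is graded. Since $\sigma t_1\ge200\ell/\nu$,

$$2\lambda\tau+\Delta\le10\sigma q\ln(2q)+\frac{35\ell}\nu<\frac{\sigma T}2 .$$

In particular $T>\tau$. For an unsampled point $x$, inequality (11) and Lemma 2 give

$$F_T(x)\le\lambda\tau+\Delta-\sigma(T-\tau)+\omega T\le2\lambda\tau+\Delta-\frac{\sigma T}2<0 .$$

So every unsampled point of the component is misclassified. There are three cases.

*Case 1: $T<t_1$.* Then $R(f_T)\ge1/40$, which implies (8) by (7).

*Case 2: $t_1\le T\le T_*$.* Take the graded component with the largest $q$ for which $40q\ln(2q)\le T$. Then $\sqrt q\ge c\min\{\sqrt{T/\ell},1/\beta\}$. Since $\ln(1/\gamma)\le\ell$,

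$$R(f_T)\ge\frac{d'\sqrt q}{120\beta m}\ge\frac{c\,d}{\ell^4\gamma^2m}\min\{\sqrt T,\gamma^{-2}\}.$$

We also have $\sqrt T\ge\omega^{-1/2}\ge c/\gamma$, so (8) follows.

*Case 3: $T\ge t_1$ and $T>T_*$.* Here $40\bar q\ln(2\bar q)\le\gamma^{-4}<T$, so the final component gives

$$R(f_T)\ge\frac{d'\bar q}{6m}\ge\frac{c\,d}{\ell^4\gamma^4m}.$$

The two exceptional events have total probability at most $0.1$, and neither depends on $T$. □
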